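# In-Context Benign Overfitting, One Eigenspace at a Time: A Short Proof of the Sharp Risk Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context benign overfitting occurs when a large model memorizes its pretraining tasks and still generalizes to new ones. Recent work exhibits it in a feature-selection model of in-context linear regression, by computing the limiting in-distribution and out-of-distribution risks of a Gaussian equivalent problem. That computation uses the convex Gaussian min-max theorem. We prove the same limits by linear algebra. The feature covariance splits into $p$ blocks of dimension $p$, and it is a multiple of the identity on each. Removing one block from the regression determines the estimator on that block up to two scalars, and two exact identities determine the scalars. The only random matrix inputs are the Marchenko–Pastur law and the textbook bound on the singular values of a standard Gaussian matrix.

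## 1 Introduction

A model that learns in context predicts the label of a query from the demonstrations in its prompt. Following Pan et al. (2023), this ability can be tested in two ways:

- **Retrieval (in-distribution, ID).** The prompt is new, but its task was seen in pretraining.
- **Learning (out-of-distribution, OOD).** The task is new as well.

The paper *In-Context Benign Overfitting* (2026), cited below as [ICBO], studies how both risks depend on model size. Its main result gives their exact high-dimensional limits for a linear Gaussian equivalent problem, on both sides of the interpolation threshold. The proof applies the convex Gaussian min-max theorem (CGMT), reduces the auxiliary problem to a scalar saddle point, and evaluates the risks term by term. It refers to earlier literature for uniform convergence of the auxiliary objective and for the passage from optimal values to optimizers.

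The estimator, however, is an explicit pseudoinverse. *Can its risks be read directly from the linear equations that define it?*

**Contributions.** We show that they can. The $p^2$ features split into $p$ independent blocks of size $p$, while the number of samples is of order $p^2$. The proof rests on this separation of scales.

> **Leave One Eigenspace Out**
>
> One block is small enough that removing it barely changes the rest of the regression. It is also large enough that its own contribution to the risk concentrates.

Consequently, we never estimate correlations between blocks or the variance of a risk. We also need no auxiliary optimization, ridge penalty, resolvent equivalent, or differentiation of a limit. The minimum-norm case takes four short steps (App. C), and the least-squares case takes one paragraph (App. D). Removing features from a regression is an old technique, and App. A describes what we borrow.

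## 2 Problem Setup

We use the model of [ICBO], which builds on Garg et al. (2022).

**Data Model.** A prompt for a task $w\in\mathbb R^d$ consists of i.i.d. pairs $(x_1,y_1),\dots,(x_T,y_T),(x_q,y_q)$, with $y_q$ hidden. Inputs are $\mathcal N(0,I_d/d)$. The label of $x$ is $w^\top x$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, so its variance is $v(w):=\|w\|^2/d+\sigma_n^2$.

**Training Data.** The pretraining tasks $w_1,\dots,w_M$ are i.i.d. $\mathcal N(0,I_d)$. Prompt $i\in[N]$ uses task $w_{k(i)}$, with $k(i)$ drawn uniformly from $[M]$.

**Learning Model.** The learner sees a uniformly random set $\mathcal S\subseteq[d]$ of $p$ coordinates. It predicts $\theta^\top h$, where
$$h=\Big(\frac1T\sum_{t=1}^T y_t\,x_t[\mathcal S]\Big)\otimes x_q[\mathcal S]\in\mathbb R^{p^2}.$$

**Definition 1** (Linear Gaussian Equivalent Problem, LGP). *Given the tasks, their assignment to prompts, and $\mathcal S$, set*
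$$\Sigma=\frac1M\sum_k\mathbb E[hh^\top\mid w_k],\qquad \theta^*=\Sigma^{-1}\frac1M\sum_k\mathbb E[hy_q\mid w_k],\qquad \sigma_i^2=v(w_{k(i)})-\theta^{*\top}\Sigma\theta^*.$$
*Draw $N$ independent features $\tilde h_i\sim\mathcal N(0,\Sigma)$. Their labels are $\tilde h_i^\top\theta^*$ plus independent $\mathcal N(0,\sigma_i^2)$ noise. The estimator $\hat\theta$ is the least-squares solution of minimum Euclidean norm.*

The norm minimized is $\|\theta\|$, as in Sec. 2 and problem (Primal) of [ICBO]. A negative $\sigma_i^2$, which occurs with vanishing probability, is read as zero. The samples for different sets $\mathcal S$ may be coupled in any way.

The loss on a task $w$ is $\mathbb E[(\hat\theta^\top h-y_q)^2]$, with the expectation over a fresh prompt. Let $L^{\mathcal S}_{\rm ID}$ be its average over $w_1,\dots,w_M$, and let $L^{\mathcal S}_{\rm OOD}$ be its average over a fresh $w\sim\mathcal N(0,I_d)$. The two risks are
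$$\mathcal L_{\rm ID}=\mathbb E_{\mathcal S}L^{\mathcal S}_{\rm ID},\qquad \mathcal L_{\rm OOD}=\mathbb E_{\mathcal S}L^{\mathcal S}_{\rm OOD}.$$

## 3 Sharp Asymptotics of ID and OOD Risks

Fix $\sigma_n\ge0$, $\nu,\mu,\tau\in(0,\infty)$ and $\rho\in(0,1]$. Let $d\to\infty$ with
$$N/d^2\to\nu,\qquad M/d\to\mu,\qquad T/d\to\tau,\qquad p/d\to\rho. \tag{1}$$
Let $m_\gamma$ be the Stieltjes transform of the Marchenko–Pastur law with ratio $\gamma=\rho/\mu$, and put
$$c=\frac{1+\sigma_n^2}{\tau},\qquad D=\sigma_n^2+1-\rho+\rho c.$$

**Analysis Framework.** Proposition 1 in App. B shows that each block of $\hat\theta$ is, asymptotically, a shrunken copy of the same block of $\theta^*$ plus an orthogonal vector of known length. Pythagoras' theorem then gives the following results, which are Theorems 1 and 2 of [ICBO].

**Theorem 1** (Overparameterized Regime, $\nu<\rho^2$). *Write $z_a=-c-1/a$, $m_a=m_\gamma(z_a)$ and $m_a'=m_\gamma'(z_a)$. The equations*
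$$\Big(1-\frac{\nu}{\rho^2}\Big)a=m_a,\qquad \bar\beta_*^2=\frac{a^2D+\rho(1-a^2c^2)m_a-\rho a z_a^2m_a'}{\rho^2\,(1-\nu/\rho^2-m_a'/a^2)} \tag{2}$$
*have a unique positive solution $(a,\bar\beta_*)$. Under (1), the risks of the LGP estimator satisfy*
$$\mathcal L_{\rm OOD}\xrightarrow{P}\Big(1-\frac{\nu}{\rho^2}\Big)\rho(1+ac)\big(1-c(1+a+ac)\big)+(1+a+ac)D,\qquad \mathcal L_{\rm ID}\xrightarrow{P}\frac{\nu}{a^2}\bar\beta_*^2.$$

**Theorem 2** (Underparameterized Regime, $\nu>\rho^2$). *Write $m_c=m_\gamma(-c)$ and $m_c'=m_\gamma'(-c)$. Under (1), $d^{-2}\sum_i\sigma_i^2\xrightarrow{P}c_\infty=\nu(D-\rho c^2m_c)$. With $\kappa_\infty^2=c_\infty/\big(\nu(\nu/\rho^2-1)\big)$, the risks of the LGP estimator satisfy*
$$\mathcal L_{\rm OOD}\xrightarrow{P}m_c\big(\kappa_\infty^2(1+c)-2c^2\rho\big)+(1+c)\rho c^2m_c'+D,\qquad \mathcal L_{\rm ID}\xrightarrow{P}\frac{\nu}{\rho^2}\kappa_\infty^2.$$

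## 4 Conclusion

All four limits follow from one description of the estimator, obtained by removing one eigenspace at a time. As in [ICBO], the theorems concern training on Gaussian equivalent data. That paper gives numerical evidence that the limits also hold for training on the original prompts, a question we do not address.

## A Related Work

**Risk Asymptotics.** Theorems 1 and 2 are due to [ICBO]. Earlier, Lu et al. (2025) derived ID and OOD limits for linear attention with all features retained, by a random matrix calculation that they describe as partly heuristic.

Given the tasks, the LGP is an anisotropic ridgeless regression, so general theory offers other routes to the theorems. Hastie et al. (2022) use anisotropic local laws and then send a ridge penalty to zero. Bach (2023) uses deterministic equivalents for one and two resolvents. Cheng & Montanari (2024) express bias and variance as derivatives of resolvent traces, which they approximate by a martingale argument. Han & Xu (2023) use the CGMT to show that the interpolator behaves like a ridge estimator in a Gaussian sequence model, and our Proposition 1 is a blockwise form of that description. These results are more general than ours. Each already contains the main difficulty of Theorem 1, and we use none of them.

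**Removing Features.** The closest argument to ours is the derivation of Simon et al. (2023), which its authors present as nonrigorous. They remove a single eigenmode, identify the effective ridge from the trace of a projection, and obtain second moments by differentiating the resulting approximation. Steps 1 and 2 of App. C are a block version of their first two steps, which have roots in the Stieltjes transform method (Silverstein & Bai, 1995).

El Karoui (2013) combines leave-one-predictor-out and leave-one-observation-out arguments to analyze robust regression. Bartlett et al. (2020) remove eigendirections from the Gram matrix to bound the risk of interpolation. The identity in App. D is the Frisch–Waugh–Lovell formula; see Shen et al. (2023) for it and its analogues for interpolators.

Our simplification comes from two choices. Removing a whole block makes a separate concentration argument for the risk unnecessary. The identity $\hat\theta^\top(\hat\theta-\theta^*)=\alpha^\top\epsilon$ in Step 4 then replaces the differentiation, two-resolvent calculation, or removal of observations in the works above.

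## B Overview of Theory

### B.1 General Notation

Until App. E.3 the set $\mathcal S$ is fixed, and $d$ is large. Matrix norms are operator norms. For random scalars, vectors or matrices indexed by $j\in[p]$:

- $A_j=O(r_d)$ means that, for some constant $C$, $\max_j\|A_j\|\le Cr_d$ with probability tending to one.
- $A_j=o(1)$ means that $\max_j\|A_j\|\to0$ in probability.

Set $\psi=\rho^2/\nu=\lim p^2/N$. Brackets $\langle\cdot\rangle$ denote an average over a Marchenko–Pastur variable $\omega\ge0$ with ratio $\gamma$, including any atom at zero. Inside brackets, $\lambda:=\omega+c$. Thus $\langle\omega\rangle=1$ and $m_\gamma(z)=\langle(\omega-z)^{-1}\rangle$.

We use two classical facts about a matrix $Z$ with i.i.d. $\mathcal N(0,1)$ entries.

**(F1)** (Davidson & Szarek, 2001, Thm. II.13; Vershynin, 2012, Cor. 5.35.) If $Z$ is $r\times k$ and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$,
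$$\big|\|Zu\|-\sqrt r\big|\le\sqrt k+t\qquad\text{for all unit }u\in\mathbb R^k.$$

**(F2)** (Marchenko & Pastur, 1967.) If $Z$ is $M\times p$ with $p/M\to\gamma$, the eigenvalues $\omega_j$ of $Z^\top Z/M$ satisfy $\frac1p\sum_jf(\omega_j)\xrightarrow{P}\langle f(\omega)\rangle$ for every bounded continuous $f$.

By (F1), $\omega_j=O(1)$, so (F2) holds for every continuous $f$ on $[0,\infty)$. We also use the following consequence of (F1), proved in App. F.

**Lemma 1** (One Gaussian block). *For each $j\in[p]$, let $G_j$ be an $N\times k$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries, where $k\le p$. No independence across $j$ is assumed.*

*(a) If $A_j\succeq0$ is independent of $G_j$ and $A_j=O(1)$, then $G_j^\top A_jG_j=\frac{\operatorname{tr}A_j}{N}I_k+o(1)$.*

*(b) Let $k=p$. Suppose that $\xi_j\in\mathbb R^N$ is $O(1)$, that $e_j\in\mathbb R^p$ is a unit vector, and that $(\xi_j,e_j)$ is independent of $G_j$. Then there are unit vectors $u_j\perp e_j$ with $\sqrt p\,G_j^\top \xi_j=\sqrt\psi\,\|\xi_j\|\,u_j+o(1)$.*

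### B.2 Gaussian Equivalent Data Model in Block Form

For one pair $(x,y)$ from task $w$, Wick's formula gives $\mathbb E[yx]=w/d$ and $\mathbb E[y^2xx^\top]=v(w)I/d+2ww^\top/d^2$. The pairs in a prompt are independent, so
$$d^3\,\mathbb E[hh^\top\mid w]=\Big(\tfrac dT v(w)I_p+(1+\tfrac1T)\,w[\mathcal S]w[\mathcal S]^\top\Big)\otimes I_p,\qquad d^2\,\mathbb E[hy_q\mid w]=w[\mathcal S]\otimes w[\mathcal S]. \tag{3}$$
Let $W=\frac1M\sum_kw_k[\mathcal S]w_k[\mathcal S]^\top$ have eigenvalues $\omega_j$ and orthonormal eigenvectors $e_j$. Put
$$\bar v=\frac1M\sum_kv(w_k),\qquad \lambda_j=\frac dT\bar v+\Big(1+\frac1T\Big)\omega_j.$$
Averaged over the pretraining tasks, the two moments in (3) become $\sum_j\lambda_je_je_j^\top\otimes I_p$ and $\sum_j\omega_j\,e_j\otimes e_j$.

Write each parameter vector as $d^{3/2}\sum_je_j\otimes\theta_j$, and from now on identify it with its blocks $(\theta_1,\dots,\theta_p)$, where $\theta_j\in\mathbb R^p$. This change of coordinates is a multiple of an isometry, so it preserves minimum-norm least squares. After dividing the samples by $\sqrt N$, the LGP reads
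$$\hat\theta=X^+y,\qquad y=X\theta^*+\epsilon,\qquad X=[X_1,\dots,X_p],\qquad X_j=\sqrt{\lambda_j}\,G_j,\qquad \theta_j^*=\frac{\omega_j}{\lambda_j\sqrt d}\,e_j, \tag{4}$$
with $\epsilon=\operatorname{diag}(\sigma_i)g$. The entries of all the $G_j\in\mathbb R^{N\times p}$ and of $g\in\mathbb R^N$ are i.i.d. $\mathcal N(0,1/N)$, independent of the tasks.

Expanding the squared loss with (3) gives
$$L^{\mathcal S}_{\rm ID}=\bar v-\frac1d\sum_j\frac{\omega_j^2}{\lambda_j}+\sum_j\lambda_j\|\hat\theta_j-\theta^*_j\|^2,\qquad L^{\mathcal S}_{\rm OOD}=1+\sigma_n^2+(1+c_d)\|\hat\theta\|^2-\frac2{\sqrt d}\sum_je_j^\top\hat\theta_j, \tag{5}$$
where $c_d=(d(1+\sigma_n^2)+1)/T\to c$.

By (F1) with $t=d^{1/4}$ and a union bound, $\|w_k\|^2/d\to1$ in probability, uniformly in $k$. Hence $\lambda_j=\omega_j+c+o(1)$. By (F2), the variances $\sigma_i^2=v(w_{k(i)})-\frac1d\sum_j\omega_j^2/\lambda_j$ converge in probability, uniformly in $i$, to
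$$\sigma^2:=1+\sigma_n^2-\rho\langle\omega^2/\lambda\rangle. \tag{6}$$
This is positive because $\rho\le1$ and $\langle\omega^2/\lambda\rangle<\langle\omega\rangle=1$. Fact (F1) also gives $X=O(1)$ and $g=O(1)$, so $\epsilon=\sigma g+o(1)$. Finally, $\|\theta_j^*\|\le p^{-1/2}$, so $\|\theta^*\|\le1$.

### B.3 The Estimator, Block by Block

If $\psi<1$, set $\eta=0$. If $\psi>1$, let $\eta>0$ solve
$$\psi\Big\langle\frac{\lambda}{\lambda+\eta}\Big\rangle=1. \tag{7}$$
The solution exists and is unique, since the left side decreases strictly from $\psi$ to $0$. Define
$$B=\rho\eta^2\Big\langle\frac{\omega^2}{\lambda(\lambda+\eta)^2}\Big\rangle,\qquad V=\psi\Big\langle\frac{\lambda^2}{(\lambda+\eta)^2}\Big\rangle,\qquad R=\frac{\sigma^2+B}{1-V}.$$
For $\psi<1$ we have $B=0$ and $V=\psi$. For $\psi>1$, equation (7) gives
$$1-V=\psi\eta\Big\langle\frac{\lambda}{(\lambda+\eta)^2}\Big\rangle>0. \tag{8}$$

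**Proposition 1.** *If $\psi\ne1$, there are random unit vectors $u_j\perp e_j$ such that*
$$\sqrt p\,\hat\theta_j=\frac{\sqrt\rho\,\omega_j\,e_j+\sqrt{\psi R\lambda_j}\;u_j}{\lambda_j+\eta}+o(1). \tag{9}$$
*Equivalently, by the formula for $\theta_j^*$ in (4),*
$$\sqrt p\,(\hat\theta_j-\theta_j^*)=\frac{-\sqrt\rho\,(\eta\omega_j/\lambda_j)\,e_j+\sqrt{\psi R\lambda_j}\;u_j}{\lambda_j+\eta}+o(1). \tag{10}$$

## C Proof for Min Norm

We prove Proposition 1 for $\psi>1$.

**Step 1: Remove a block.** Define
$$K=XX^\top,\qquad \alpha=K^{-1}y,\qquad K_j=K-X_jX_j^\top,\qquad \alpha_j=K_j^{-1}(y-X_j\theta_j^*).$$
Then $\hat\theta=X^\top\alpha$, and $(K_j,\alpha_j,e_j)$ is independent of $G_j$. Apply (F1) with $t=\sqrt p$ to the $(p^2-p)\times N$ matrices $\sqrt N\,[G_l]_{l\ne j}^\top$. A union bound over $j$ gives
$$K\succeq K_j\succeq\big(c(\sqrt\psi-1)^2-o(1)\big)I.$$
So $K^{-1}$, $K_j^{-1}$, $\alpha$ and $\alpha_j$ are all $O(1)$.

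Put $S_j=X_j^\top K_j^{-1}X_j\succeq0$. Since $X_j^\top K_j^{-1}K=(I+S_j)X_j^\top$, we have
$$X_j^\top K^{-1}=(I+S_j)^{-1}X_j^\top K_j^{-1}. \tag{11}$$
Let $\hat a=\operatorname{tr}(K^{-1})/N$. The matrix $K_j^{-1}-K^{-1}$ is $O(1)$ and has rank at most $p$, so $\operatorname{tr}(K_j^{-1})/N=\hat a+o(1)$. Lemma 1(a) now gives
$$S_j=\hat a\lambda_jI+o(1). \tag{12}$$

**Step 2: Apply (11) to $X_j$.** The projection $X^\top K^{-1}X$ has trace $N$, and by (11) its diagonal blocks are $(I+S_j)^{-1}S_j$. Therefore (12) gives
$$1=f_d(\hat a)+o(1),\qquad\text{where } f_d(t):=\frac pN\sum_j\frac{t\lambda_j}{1+t\lambda_j}.$$
The functions $f_d$ are increasing on $[0,\infty)$. By (F2) they converge pointwise in probability to $\psi\langle t\lambda/(1+t\lambda)\rangle$, which is strictly increasing and equals $1$ at $t=1/\eta$. Comparison at fixed points on either side of $1/\eta$ shows that $\hat a=1/\eta+o(1)$.

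**Step 3: Apply (11) to $y$.** This gives the exact formula
$$\hat\theta_j=(I+S_j)^{-1}\big(S_j\theta_j^*+X_j^\top\alpha_j\big).$$
Substitute $S_j=(\lambda_j/\eta)I+o(1)$ and use Lemma 1(b) with $\xi_j=\alpha_j$:
$$\sqrt p\,\hat\theta_j=\frac{\sqrt\rho\,\omega_j\,e_j+\eta\|\alpha_j\|\sqrt{\psi\lambda_j}\;u_j}{\lambda_j+\eta}+o(1).$$
In particular, $\hat\theta_j=O(p^{-1/2})$. Subtracting $K_j\alpha=y-X_j\hat\theta_j$ from $K_j\alpha_j=y-X_j\theta_j^*$ yields
$$\alpha_j-\alpha=K_j^{-1}X_j(\hat\theta_j-\theta_j^*)=o(1).$$
Thus (9) and (10) hold with $R$ replaced by the single random number $\hat R:=\eta^2\|\alpha\|^2=O(1)$.

**Step 4: Identify $\hat R$.** Since $\hat\theta=X^\top\alpha$ and $X(\hat\theta-\theta^*)=\epsilon$,
$$\hat\theta^\top(\hat\theta-\theta^*)=\alpha^\top\epsilon.$$
For the left side, take the inner product of (9) and (10), with $\hat R$ in place of $R$, and average over $j$. By (F2) and (8), the result is $\big(\hat R(1-V)-B\big)/\eta+o(1)$.

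The right side equals
$$\sigma^2g^\top K^{-1}g+\sigma g^\top K^{-1}X\theta^*+o(1).$$
The first term is $\sigma^2/\eta+o(1)$, by Lemma 1(a) with $k=1$ and Step 2. Given $X$ and the tasks, the second is a centered Gaussian of variance $O(1/N)$, so it is $o(1)$.

Hence $\hat R(1-V)-B=\sigma^2+o(1)$, that is, $\hat R=R+o(1)$. ∎

## D Proof for LS

We prove Proposition 1 for $\psi<1$. Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of the columns of all blocks other than $X_j$. It has rank $N-p^2+p$, and $(\Pi_j,\epsilon,e_j)$ is independent of $G_j$. The residual $\epsilon-X(\hat\theta-\theta^*)$ is orthogonal to every column of $X$, so $X_j^\top\Pi_j$ annihilates it:
$$X_j^\top\Pi_jX_j\,(\hat\theta_j-\theta_j^*)=X_j^\top\Pi_j\epsilon.$$
Lemma 1(a), applied to $G_j$ and to $g$, gives
$$X_j^\top\Pi_jX_j=(1-\psi)\lambda_jI+o(1),\qquad \|\Pi_j\epsilon\|^2=(1-\psi)\sigma^2+o(1).$$
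Lemma 1(b) with $\xi_j=\Pi_j\epsilon$ then yields
$$\sqrt p\,(\hat\theta_j-\theta_j^*)=\sqrt{\frac{\psi\sigma^2}{(1-\psi)\lambda_j}}\;u_j+o(1).$$
This is (10) with $\eta=0$ and $R=\sigma^2/(1-\psi)$. ∎

## E Asymptotic Risk

Put $\zeta=c+\eta$, $m=m_\gamma(-\zeta)$ and $m'=m_\gamma'(-\zeta)$. Since $\lambda+\eta=\omega+\zeta$, polynomial division gives
$$\Big\langle\frac{\omega}{\lambda+\eta}\Big\rangle=1-\zeta m,\qquad \Big\langle\frac{\omega^2}{\lambda+\eta}\Big\rangle=1-\zeta+\zeta^2m,\qquad J:=\Big\langle\frac{\omega^2}{(\lambda+\eta)^2}\Big\rangle=1-2\zeta m+\zeta^2m'. \tag{13}$$
The vectors $e_j$ and $u_j$ are orthonormal. So Proposition 1 and (F2) give, in probability,
$$\sum_j\lambda_j\|\hat\theta_j-\theta_j^*\|^2\to B+RV,\qquad \frac1{\sqrt d}\sum_je_j^\top\hat\theta_j\to\rho(1-\zeta m),\qquad \|\hat\theta\|^2\to Q:=\rho J+\psi R\Big\langle\frac{\lambda}{(\lambda+\eta)^2}\Big\rangle.$$
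Insert these limits in (5) and use $\sigma^2+B+RV=R$. In both regimes,
$$L_{\rm ID}^{\mathcal S}\xrightarrow{P}R,\qquad L_{\rm OOD}^{\mathcal S}\xrightarrow{P}D+(1+c)(Q-\rho)+2\rho\zeta m. \tag{14}$$
It remains to rewrite (14) in the notation of the theorems and to average over $\mathcal S$.

### E.1 Asymptotic Risk of Minimum-Norm LGP

Set $a=1/\eta$, so that $z_a=-\zeta$, $m_a=m$ and $m_a'=m'$. Equation (7) reads $1-m_a/a=\nu/\rho^2$. This is the first equation in (2), which therefore has a unique positive solution.

**ID Loss.** We have
$$\frac1\lambda-\frac{\eta^2}{\lambda(\lambda+\eta)^2}=\frac1{\lambda+\eta}+\frac{\eta}{(\lambda+\eta)^2}.$$
Multiply by $\rho\omega^2$ and average. By (6) and (13),
$$\sigma^2+B=D+\rho\eta-\rho\zeta^2m-\rho\eta J=D+\rho(\eta^2-c^2)m-\rho\eta\zeta^2m'. \tag{15}$$
By (8),
$$1-V=\psi(\eta m-\eta^2m')=\psi\,(1-\nu/\rho^2-m_a'/a^2).$$
The fraction in (2) thus has numerator $a^2(\sigma^2+B)$ and denominator $\nu(1-V)$, both positive. Hence $R=\nu\bar\beta_*^2/a^2$.

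**OOD Loss.** By (8) and the first equality in (15),
$$\eta Q=\rho\eta J+\sigma^2+B=D+\rho\eta-\rho\zeta^2m.$$
So $Q-\rho=aD-\rho(1+ac)\zeta m$, and the OOD limit in (14) equals
$$(1+a+ac)D+\rho\zeta m\,\big(2-(1+c)(1+ac)\big).$$
Here $\zeta m=(1+ac)(1-\nu/\rho^2)$ and $2-(1+c)(1+ac)=1-c(1+a+ac)$. This is the limit in Theorem 1.

### E.2 Asymptotic Risk of LS LGP

Now $\eta=0$ and $\zeta=c$. By (6) and (13), $c_\infty=\nu\sigma^2=\nu(D-\rho c^2m_c)$. Therefore $\kappa_\infty^2=\psi\sigma^2/(1-\psi)=\psi R$, and the ID limit is $R=\nu\kappa_\infty^2/\rho^2$. Also,
$$Q-\rho=\rho(c^2m_c'-2cm_c)+\kappa_\infty^2m_c.$$
Substituting this in (14) gives the OOD limit in Theorem 2.

### E.3 Averaging over the Feature Subset

We first bound the losses for all subsets at once. There are at most $2^d$ subsets, and (F1) with $t=d^{3/4}$ fails with probability at most $2e^{-d^{3/2}/2}$. So, with probability tending to one, every subset has $\|g\|\le2$, and all $\min(N,p^2)$ singular values of its matrix $[G_1,\dots,G_p]$ are at least $|\sqrt\psi-1|/2$.

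Every $W$ is a principal submatrix of $\frac1M\sum_kw_kw_k^\top=O(1)$. Moreover, $\lambda_j\ge d\bar v/T$ and $\sigma_i^2\le\max_kv(w_k)$ for every subset. Thus $\lambda_j$, $1/\lambda_j$ and
$$\|\hat\theta\|\le\|\theta^*\|+\|X^+\|\,\|\epsilon\|$$
are bounded uniformly in $\mathcal S$, with probability tending to one. On this event, both losses in (5) are at most a constant $C$ for every $\mathcal S$.

Let $L^{\mathcal S}$ be either loss, and let $\ell$ be its limit in (14). On the same event,
$$|\mathbb E_{\mathcal S}L^{\mathcal S}-\ell|\le\mathbb E_{\mathcal S}\min\{|L^{\mathcal S}-\ell|,\,C+\ell\}.$$
The law of $L^{\mathcal S}$ does not depend on $\mathcal S$. By (14) and bounded convergence, the expectation of the right side tends to zero. Markov's inequality completes the proof of Theorems 1 and 2. ∎

## F Helper Lemma

*Proof of Lemma 1.* (a) For each $j$, condition on $A_j$. By rotation invariance of $G_j$, we may take $A_j=\operatorname{diag}(s_1,\dots,s_N)$ with $s_1\ge\dots\ge s_N\ge s_{N+1}:=0$. Then $A_j=\sum_r(s_r-s_{r+1})P_r$, where $P_r$ projects onto the first $r$ coordinates.

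Put $\delta=2\sqrt{p/N}\to0$, and apply (F1) with $t=\sqrt p$ to the first $r$ rows of $\sqrt N\,G_j$. Outside an event of probability at most $2Npe^{-p/2}\to0$,
$$\big|\|P_rG_ju\|^2-r/N\big|\le2\delta+\delta^2\qquad\text{for all }r,\ j\text{ and unit }u.$$
Summing with the nonnegative weights $s_r-s_{r+1}$ gives
$$\big|u^\top G_j^\top A_jG_ju-\operatorname{tr}(A_j)/N\big|\le(2\delta+\delta^2)\|A_j\|,$$
which proves (a).

(b) Given $(\xi_j,e_j)$, write $G_j^\top \xi_j=\|\xi_j\|z_j/\sqrt N$ with $z_j\sim\mathcal N(0,I_p)$. Apply (F1), with $k=1$ and $t=p^{1/4}$, to the components of $z_j$ parallel and orthogonal to $e_j$. By a union bound over $j$, their lengths are $O(p^{1/4})$ and $\sqrt p+O(p^{1/4})$. So $z_j/\sqrt p=u_j+o(1)$, where $u_j$ is the direction of the orthogonal component. Since $p/\sqrt N\to\sqrt\psi$, part (b) follows. ∎
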